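# How Many Verdicts Does Acceleration Need? A Tight Trade-off for Deterministic Momentum Methods on Non-Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated methods for non-convex optimization typically monitor their own progress and intervene when a test fails. We determine how many interventions are needed by deterministic methods that follow *plans*. A plan is a predetermined schedule in which the weight of each past gradient is nonnegative and never decreases, as in the methods of Polyak and Nesterov. After every query, a method may inspect all of its data and switch to any new plan, but it may use at most $m$ plans in total. For functions with Lipschitz gradient and Hessian, we show that the dimension-free complexity of finding $x$ with $\|\nabla f(x)\|\le\epsilon$ is $\Theta(\epsilon^{-7/4}+\epsilon^{-15/8}m^{-1/4})$. Hence order $\epsilon^{-1/2}$ plans are necessary and sufficient for the optimal rate. For functions with Lipschitz gradient and third derivative we prove the lower bound $\Omega(\epsilon^{-16/9}m^{-1/3})$, which we do not match.

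## 1 Introduction

Nesterov's method accelerates convex optimization with coefficients that are fixed before the first query. The "convex until proven guilty" method of Carmon, Duchi, Hinder and Sidford [2] extends acceleration to non-convex functions by adding a monitor. It runs accelerated gradient descent, tests its progress, and changes course when the test exposes non-convexity. It finds an $\epsilon$-stationary point in $\tilde O(\epsilon^{-7/4})$ queries when the Hessian is Lipschitz, and in $\tilde O(\epsilon^{-5/3})$ queries when the third derivative is.

Both exponents are now known to be optimal [13], but their dependence on the monitor is less well understood. The analysis of [2] allows $O(\epsilon^{-3/2})$ changes of course, and a remark there notes that the main test can be run once every few iterations. We ask how far this can be pushed: how rarely can a momentum method act on what it sees, and what does it lose by acting less often?

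### 1.1 Problem setting

For $p\ge2$, let $\mathcal F_p$ be the class of functions $f:\mathbb R^d\to\mathbb R$ with $f(0)-\inf f\le\Delta$, with $L_1$-Lipschitz gradient, and with $L_p$-Lipschitz $p$th derivative. A query at $x$ returns $f(x)$ and $\nabla f(x)$. The goal is to output a point whose gradient has norm at most $\epsilon$.

A **plan** consists of offsets $u_0,u_1,\ldots\in\mathbb R^d$ and scalar weights satisfying
$$0\le h_{s+1,s}\le h_{s+2,s}\le\cdots\qquad(s\ge0).\tag{1}$$
Following the plan means querying
$$x_t=u_t-\sum_{s<t}h_{t,s}\nabla f(x_s),\qquad t=0,1,\ldots$$
Gradient descent, heavy ball and Nesterov's method are plans under any predetermined schedule of nonnegative step sizes and momentum coefficients. So is any fixed batch of queries. The offsets can carry momentum from earlier plans.

After each answer, a method may continue its plan, switch to a new one, or stop and output any point. These decisions, the new plans and the output are arbitrary deterministic functions of the problem parameters and all answers so far. An **$(m,T)$-method** uses at most $m$ plans and at most $T$ queries. Thus monitoring is free, and we count only interventions. Every deterministic first-order method with $T$ queries is a $(T,T)$-method.

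Our bounds use the quantities
$$\gamma=L_p^{1/p}\epsilon^{1-1/p},\qquad K=\Delta\gamma/\epsilon^2,\qquad \kappa=L_1/\gamma .$$
For $p=2$, $K=\Delta L_2^{1/2}\epsilon^{-3/2}$ is the complexity of cubic-regularized Newton, and $K\kappa$ is that of gradient descent.

### 1.2 Our contributions

**A lower bound for every number of plans.** In Section 3 we show that, for $\kappa\ge1$ and sufficiently large $K$ and $d$, an $(m,T)$-method that succeeds on $\mathcal F_p$ must have
$$T=\Omega\Big(K\min\big\{\kappa,\ (K/m)^{\frac{p-1}{2p}}\big\}\Big).$$
The difficulty is that a new plan may start anywhere and exploit everything seen so far. We build a block that withstands one plan while spending only a $1/m$ fraction of $\Delta$. We then link blocks so that leaving one, by any route, only leads to the next.

**A matching method.** In Section 4 we match this bound for $p=2$, up to the known $K\sqrt\kappa$ barrier. The method inspects its iterates at no more than $m$ evenly spaced times and uses no function values. When $K$ and $\kappa$ exceed a numerical constant, the resulting complexity is
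$$\Theta\Big(K\min\big\{\kappa,\ \sqrt\kappa+(K/m)^{1/4}\big\}\Big).$$
For fixed $\Delta,L_1,L_2$, the optimal rate $\epsilon^{-7/4}$ is therefore attainable exactly when $m=\Omega(\epsilon^{-1/2})$. One inspection every $\epsilon^{-5/4}$ queries suffices, and continuous monitoring cannot reduce the order of $m$.

**Third-order smoothness.** For $p=3$ and fixed $\Delta,L_1,L_3$, the lower bound is $\Omega(\epsilon^{-16/9}m^{-1/3})$. Attaining the $O(\epsilon^{-5/3}\log\frac1\epsilon)$ rate of [2] thus requires $\Omega(\epsilon^{-1/3}/\log^3\frac1\epsilon)$ plans.

### 1.3 Related work

Li and Lin [8] attain $O(\epsilon^{-7/4})$ by restarting Nesterov's method. Each of their epochs is a plan, and their analysis allows $O(\epsilon^{-3/2})$ of them. Marumo and Takeda [9] obtain the same rate with restarted heavy ball. Zhou [13] proves the $\epsilon^{-7/4}$ and $\epsilon^{-5/3}$ lower bounds for all deterministic methods. These bounds do not depend on the number of interventions.

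Okamura, Marumo and Takeda [11] ask whether conditional branches can be avoided, and show that the heavy-ball differential equation needs none. Hermant et al. [7] obtain the $\epsilon^{-7/4}$ rate with random momentum parameters, which lie outside our model. Ushiyama and Sato [12] propose a restart-free method; in our accounting, recomputing coefficients from the data starts a new plan even when there is no restart. In convex optimization, [1] proves lower bounds for predetermined coefficients, and [14] gives upper bounds for gradient descent with a limited number of function-value readings. We know of no earlier lower bound for our problem in terms of the number of interventions.

Our proofs borrow several ideas. Chains hidden by an adversarial rotation come from [10, 3], and interpolation between iterates from [4]. Slow passage through a sequence of saddles appears in [5]. Goujaud, Taylor and Dieuleveut [6] dilate a bad heavy-ball trajectory to satisfy a Lipschitz bound on the Hessian; our wide coordinates use a similar dilation. The upper bound combines the trapezoid and averaging estimates of [9, 11] with a Verlet-type energy, a tool also used for heavy ball in [15].

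### 1.4 Preliminaries and notation

Norms are Euclidean or the induced operator norms, and $[f]_j=\sup_x\|\nabla^jf(x)\|$. For $j\ge2$, functions $f_i$ of mutually orthogonal subspaces satisfy
$$\Big[\sum_i f_i\Big]_j\le\max_i\,[f_i]_j,\tag{2}$$
by the Cauchy–Schwarz inequality. Positive constants $c,C$ depend only on $p$ and may change between lines. Numbered constants stay fixed. We set $h_{t,t}=0$.

Let $q=p+2$. Let $\chi$ equal $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $-\chi'(z)$ proportional to $((z-1)(2-z))^{q-1}$ in between. Then $\chi\in C^{p+1}$ is nonincreasing, and $\chi(z)\ge c(2-z)^q$ on $[1,2]$. Define
$$\phi(z)=z\chi(|z|),\qquad V(z)=\int_0^z\phi(w)\,dw,\qquad V_\infty=V(2).$$
The function $-V$ is a hill. It equals $-z^2/2$ on $[-1,1]$ and is constant for $|z|\ge2$.

## 2 Components of the hard function

A block has two components: a landscape on which a given plan makes no lasting progress (Section 2.1), and an alarm that covers the points where the landscape is no longer useful (Section 2.2). Throughout, we fix integers $B\ge4$ and $n\ge1$ with
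$$n^{2p}\le B^{p-1},\qquad\text{and set }\tau=nB.\tag{3}$$
The block will withstand $\tau$ queries while its values vary by only $O(B)$.

### 2.1 A landscape that outlasts one plan

The idea is to push the iterate off many hills at geometrically spaced rates, so that it is always descending one of them. Each hill lowers the function by a constant. Among any $B$ hills, one is crossed in at most $n$ queries. We add a copy of that hill, dilated by $\sqrt B$, which the plan crosses at exactly the same times. The gaps between its iterates are long enough to hide a rise of order $n(\sqrt B/n)^{p+1}\ge B$. This rise repays the descent.

Formally, take weights satisfying (1) and inputs $e_0,\ldots,e_{\tau-1}\ge0$. Define the nondecreasing sequence
$$P_t=\sum_{s<t}h_{t,s}(P_s+e_s),\qquad 0\le t<\tau.\tag{4}$$
When $P_t>1$, the *level* of time $t$ is the integer $k\ge1$ with $2^{-k}P_t\in(\frac12,1]$.

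Choose a set of exactly $2nB$ positive integers that contains every level that occurs; we call all its members levels. Split it, in increasing order, into $n$ groups of size $2B$. Among the $B$ largest members of group $g$, choose a level $k_g$ that occurs at most $\tau/B=n$ times. Note that $k_g>B$.

Each coordinate $i$ of the landscape has a width $a_i$ and a rate $\lambda_i$.

- Each level $k$ has a *narrow* coordinate, with $a_i=1$ and $\lambda_i=2^{-k}$.
- Each group $g$ has a *wide* coordinate, with $a_i=\sqrt B$ and $\lambda_i=2^{-k_g}$.
- One extra narrow coordinate has $a_0=1$, with $\lambda_0>0$ chosen to make $\xi=(a_i\lambda_i)_i$ a unit vector.

The first two kinds contribute at most $\frac13+\frac13B4^{-B}\le\frac5{12}$ to $\|\xi\|^2$, so $\lambda_0\in(\frac34,1]$. The dimension is $d_0=2nB+n+1\le3\tau$.

For each wide coordinate, mark the numbers $\lambda_iP_t$ that lie in $(\frac12,1]$. There are at most $n$ marks, and they cut $[\frac12,1]$ into at most $2n$ intervals. The intervals of length at least $1/(8n)$ have total length $\Lambda\ge\frac14$. Let $S_i$ be the staircase that starts at zero, rises by $3V_\infty\ell/\Lambda$ across each such interval of length $\ell$ along a rescaled copy of $1-\chi$, and is constant elsewhere. Then $S_i=0$ on $(-\infty,\frac12]$, $S_i=3V_\infty$ on $[1,\infty)$, $S_i'$ vanishes at every mark, and
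$$|S_i^{(j)}|\le Cn^{j-1}\qquad(1\le j\le p+1).\tag{5}$$
For narrow coordinates set $S_i=0$. The landscape is
$$F(y)=\sum_i a_i^2\big(S_i(y_i/a_i)-V(y_i/a_i)\big).$$
Since $B\ge4$, we have $F(y)=-\|y\|^2/2$ whenever $\|y\|\le1$.

**Lemma 1.** *Define $y_t=\sum_{s<t}h_{t,s}\big(e_s\xi-\nabla F(y_s)\big)$. There is a constant $C_0\ge1$ such that the following hold for every $t<\tau$.*

*(a) If $P_t\le1$, then $y_t=P_t\xi$. Otherwise $\xi^Ty_t\ge1$.*

*(b) If $P_t>\frac12$, then some narrow coordinate of $y_t$ lies in $(\frac38,1]$.*

*(c) $|F(y_t)|\le C_0B$.*

*Proof.* Fix a coordinate $i$ and drop its index. Put $Q_t=\lambda P_t$ and
$$z_t=\sum_{s<t}h_{t,s}\big(\phi(z_s)+\lambda e_s\big).\tag{6}$$
By (1) and induction, $z_t$ is nonnegative and nondecreasing. Comparing (4) with (6) shows that $z_t=Q_t$ up to and including the first time at which $Q_t>1$. Consequently,
$$z_t=Q_t\ \text{ if }Q_t\le1,\qquad z_t>1\ \text{ if }Q_t>1.\tag{7}$$
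For a wide coordinate, every $z_t\in(\frac12,1]$ is therefore a mark. Hence $S'(z_t)=0$ for all $t$, and induction shows that coordinate $i$ of $y_t$ equals $az_t$.

If $P_t\le1$, then (7) gives $y_t=P_t\xi$. Otherwise it gives $z_t\ge\lambda$ in every coordinate, so $\xi^Ty_t\ge\|\xi\|^2=1$. This proves (a). For (b), use the extra coordinate when $P_t\le1$, and otherwise use the narrow coordinate of the level of $t$.

For (c), observe that the hills of one group have total depth $(2B+B)V_\infty$, which equals the height of its staircase. A group thus contributes nearly zero both before and after it is crossed. Appendix A.1 bounds the residuals. ∎

### 2.2 Detecting departures from the plan

The landscape has stationary points, and its range is of order $nB$. A new plan could exploit either fact. To control the range, let $A=C_0B$ and define
$$G(y)=A\,\psi(F(y)/A),\qquad \psi(v)=\int_0^v\chi(|w|/2)\,dw .$$
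Then $|G|\le4A$, and $G=F$ wherever $|F|\le2A$.

Next, let $W(y)=\sum_{i\text{ narrow}}\phi(y_i)^2$, so that $W\le\|\nabla F\|^2$. Define
$$\omega_a(y)=\chi(16W(y))\big(1-\chi(2\|y\|^2)\big),\qquad \omega_b(y)=1-\chi(|F(y)|/A).$$
The first function detects flat regions away from the origin, and the second detects the cap.

**Lemma 2.** *We have $[G]_2\le Cn$ and $[G]_{p+1}\le C$. Moreover, there is a constant $C_1$ with $[\omega_a]_j+[\omega_b]_j\le C_1$ for $1\le j\le p+1$.*

The proof is in Appendix A.2. Set $\delta=1/(8+8C_1)$.

The preceding block will activate this one through the term $\delta\zeta(\xi^Ty)$, where
$$\zeta(s)=\int_s^\infty\chi(2|w|)\,dw.$$
We have $0\le\zeta\le2$ and $-1\le\zeta'\le0$. Also $\zeta'=-1$ on $[-\frac12,\frac12]$, and $\zeta=0$ on $[1,\infty)$. Activation moves the local maximum from the origin to $-\delta\xi$, so we cover that point too. The alarm is
$$\omega=1-(1-\omega_a)(1-\omega_b)(1-\omega_c),\qquad \omega_c(y)=\chi\big(16\|y+\delta\xi\|^2/\delta^2\big).$$
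It takes values in $[0,1]$ and satisfies $[\omega]_j\le C$ for $1\le j\le p+1$. In particular, $\nabla\omega=0$ wherever $\omega=0$.

**Lemma 3.** *(a) For every $t<\tau$, we have $\omega(y_t)=0$ and $\nabla G(y_t)=\nabla F(y_t)$. In particular, $\omega(0)=0$.*

*(b) For every $y$ with $\omega(y)<1$ and every $b\in[0,2]$,*
$$\big\|\nabla G(y)+\delta\zeta'(\xi^Ty)\,\xi+\delta b\,\nabla\omega(y)\big\|\ge\delta/4.\tag{8}$$

*Proof.* The functions $\omega_a$ and $\omega_b$ vanish when $\|y\|^2\le\frac12$, and $\omega_c$ vanishes when $\|y\|\ge\frac14$.

(a) Lemma 1(c) gives $\omega_b(y_t)=0$ and the equality of the gradients. If $P_t\le\frac12$, then $y_t=P_t\xi$ has norm at most $\frac12$ and lies at distance at least $\delta$ from $-\delta\xi$. Thus $\omega_a(y_t)=\omega_c(y_t)=0$. If $P_t>\frac12$, parts (a) and (b) of Lemma 1 give $\|y_t\|>\frac12$ and $W(y_t)>\frac18$, with the same conclusion.

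(b) Suppose first that $\|y\|\le\frac12$. The vector in (8) is then $-(y+\delta\xi)+\delta b\nabla\omega_c(y)$. Since $\nabla\omega_c(y)$ is a nonpositive multiple of $y+\delta\xi$, its norm is at least $\|y+\delta\xi\|$. This exceeds $\delta/4$ because $\omega_c(y)<1$.

Now suppose that $\|y\|>\frac12$, so that $\|\nabla\omega(y)\|\le C_1$. Since $\omega_b(y)<1$, we have $\nabla G(y)=\nabla F(y)$. Since $\omega_a(y)<1$, either $\|y\|<1$ or $W(y)>\frac1{16}$. In both cases $\|\nabla F(y)\|\ge\frac14$. The norm in (8) is therefore at least $\frac14-\delta-2\delta C_1=\delta$. ∎

## 3 Bounding the number of plans from below

We now link the blocks, letting the alarm of each one activate the next. Lemma 3(a) prevents a plan from reaching the next block. Lemma 3(b) ensures that no point is stationary until every alarm has been raised.

**Proposition 1.** *Assume (3) and let $d\ge12m\tau$. For every $(m,m\tau)$-method on $\mathbb R^d$ there is $\bar f\in C^{p+1}$ such that*
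$$\sup\bar f-\inf\bar f\le C_2mB,\qquad[\bar f]_2\le C_2n,\qquad[\bar f]_{p+1}\le C_2,$$
*and the method's output $\hat x$ on $\bar f$ satisfies $\|\nabla\bar f(\hat x)\|\ge\delta/4$. Here $C_2\ge1$ is a constant.*

*Proof.* Divide the run into *stages*, starting a new stage whenever the plan changes or the current stage has made $\tau$ queries. There are at most $2m$ stages. The remainder of a plan is again a plan, because gradients already observed can be absorbed into the offsets. Each stage therefore follows a plan that is known when the stage begins, for at most $\tau$ queries.

For stage $j$ we choose a block $(G_j,\omega_j,\xi_j)$ and a matrix $U_j\in\mathbb R^{d\times d_0}$ with orthonormal columns. Write $y^j=U_j^Tx$. Starting from $f_0=0$ and $\omega_0\equiv1$, set
$$f_j(x)=f_{j-1}(x)+G_j(y^j)+\delta\,\omega_{j-1}(y^{j-1})\,\zeta(\xi_j^Ty^j).\tag{9}$$
We answer the queries of stage $j$ using $f_j$.

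*Choosing the block.* Let $(u_t,h_{t,s})$ be the plan of stage $j$. Choose $U_j$ orthogonal to $U_1,\ldots,U_{j-1}$ and to the first $\tau$ offsets of each of the stages $1,\ldots,j$. Run the plan for $\tau$ steps, with offsets $(u_t,0)$, on the auxiliary function
$$\Phi(x,P)=f_{j-1}(x)+\delta\,\omega_{j-1}(y^{j-1})\,\zeta(P)-P^2/2,\qquad(x,P)\in\mathbb R^d\times\mathbb R.$$
Call the iterates $(x'_t,P_t)$. They do not depend on block $j$, and $U_j^Tx_t'=0$. The sequence $P_t$ satisfies (4) with inputs
$$e_t=-\delta\,\omega_{j-1}(U_{j-1}^Tx'_t)\,\zeta'(P_t)\ge0.$$
Build block $j$ from these weights and inputs. Let $F_j$ be its landscape and $y_t$ its trajectory from Lemma 1.

By Lemma 1(a), the numbers $\xi_j^Ty_t$ and $P_t$ are either equal or both at least $1$. So $\zeta$ and $\zeta'$ take the same values at both. Together with Lemma 3(a), this gives
$$\nabla f_j(x'_t+U_jy_t)=\nabla_x\Phi(x'_t,P_t)+U_j\big(\nabla F_j(y_t)-e_t\xi_j\big).$$
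By induction on $t$, the queries of the plan on $f_j$ are exactly $x_t=x'_t+U_jy_t$. Hence $\omega_j$ vanishes at every query of stage $j$, whenever the method chooses to end that stage.

*Closing the chain.* When the method outputs $\hat x$, append one more block as in (9), built from zero weights and inputs. Take its subspace orthogonal to the earlier subspaces, the offsets used above, and $\hat x$. Let $J\le2m+1$ be its index, and put $\bar f=f_J$. All these choices are possible because $(2m+1)d_0+2m\tau+1\le12m\tau$.

A query of stage $j$ lies in the span of that stage's offsets and the ranges of $U_1,\ldots,U_j$. It therefore has $y^i=0$ for all $i>j$. At such a query, $\omega_i$ and $\nabla\omega_i$ vanish for $i\ge j$, while $G_i$ and $\nabla G_i$ vanish for $i>j$. So $\bar f$ and $f_j$ give the same answer, and the simulated run is the true run on $\bar f$.

*The output.* At $\hat x$ we have $\omega_J(y^J)=\omega_J(0)=0$. Let $j$ be the smallest index with $\omega_j(y^j)<1$, so that $\omega_{j-1}(y^{j-1})=1$. Then $U_j^T\nabla\bar f(\hat x)$ is the vector in (8), with $b=\zeta(\xi_{j+1}^Ty^{j+1})$ if $j<J$ and $b=0$ if $j=J$. Its norm is at least $\delta/4$.

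*Range and smoothness.* Each block changes the range by at most $8A+2\delta$. For the derivatives, apply (2) separately to the terms $G_j$, to the odd-numbered coupling terms, and to the even-numbered coupling terms. Lemma 2 and the bounds on $\omega$ give the claim. ∎

Rescaling gives our main result.

**Theorem 1.** *For every $p\ge2$ there are constants $c,C>0$ with the following property. Let $K\ge C$, $\kappa\ge1$, $m\ge1$ and $d\ge12K\kappa$. For every $(m,T)$-method on $\mathbb R^d$ with*
$$T\le cK\min\big\{\kappa,\ (K/m)^{\frac{p-1}{2p}}\big\},\tag{10}$$
*there is $f\in\mathcal F_p$ on which its output satisfies $\|\nabla f(\hat x)\|>\epsilon$.*

*Proof.* Let $C_3=64C_2^2/\delta^2$ and $m_0=\lfloor K/(4C_3)\rfloor$. We have $m_0\ge1$ when $C$ is large. Suppose first that $m\le m_0$, and set
$$B=\lfloor K/(C_3m)\rfloor\ge4,\qquad n=\big\lfloor\min\{\kappa,B^{\frac{p-1}{2p}}\}\big\rfloor\ge1.$$
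Then (3) holds and $12m\tau\le d$. For small $c$, (10) implies $T\le m\tau$.

Put $\sigma=\gamma/C_2$ and $r=8\epsilon/(\delta\sigma)\ge\epsilon/\gamma$. Running the method on $f(x)=\sigma r^2\bar f(x/r)$ defines a method for $\bar f$, with offsets $u_t/r$ and weights $\sigma h_{t,s}$. Take $\bar f$ from Proposition 1 for that method. Then
$$[f]_2\le\gamma n\le L_1,\qquad[f]_{p+1}\le\gamma r^{1-p}\le L_p,\qquad \sup f-\inf f\le C_3mB\,\epsilon^2/\gamma\le\Delta .$$
Thus $f\in\mathcal F_p$, and the gradient at the output has norm at least $\sigma r\delta/4=2\epsilon$.

If $m>m_0$, then for small $c$ the bound (10) implies $T\le m_0$. The method is then an $(m_0,m_0)$-method, and the preceding construction applies with $m_0$ in place of $m$. ∎

## 4 A matching method

In this section $p=2$, $\kappa\ge1$, and $m$ is an integer with $1\le m\le K$. The hard function hides a rise inside long steps. The method below takes steps cautious enough that this cannot happen before the function has dropped by $\Delta/m$. It can then recover that drop at its next inspection.

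**Algorithm 1.** Set
$$N=\big\lceil\max\{\sqrt\kappa,(K/m)^{1/4}\}\big\rceil,\qquad \theta=\frac1N,\qquad\alpha=\frac1{\gamma N^2},\qquad R=\lceil64K/m\rceil.$$
Start from $x_0=0$ and repeat the following round.

1. With $v_{-1}=0$ and $g_t=\nabla f(x_t)$, run heavy ball for $t=0,\ldots,2NR$:
$$(1+\theta)v_t=(1-\theta)v_{t-1}-\alpha g_t,\qquad x_{t+1}=x_t+v_t.\tag{11}$$
2. Split the indices $0,\ldots,2NR-1$ into $R$ windows of the form $\{k-N,\ldots,k+N-1\}$. If some window has length $\ell=\sum_s\|v_s\|\le\epsilon/(4\gamma)$, output $\bar x=\sum_t\rho_tx_t$, where $\rho_t=\max\{N-|t-k|,0\}/N^2$.
3. Otherwise, let $t$ be the first index with $\|v_t\|^2>4\alpha\Delta/m$, or let $t=2NR$ if there is none. Begin the next round at $x_t+v_t/2$.

Step 1 is a single plan, since its momentum coefficient $(1-\theta)/(1+\theta)$ is nonnegative. The next two lemmas justify Steps 3 and 2.

**Lemma 4.** *If $\|v_s\|^2\le4\alpha\Delta/m$ for all $s<t$, then*
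$$f(x_t+v_t/2)\le f(x_0)-\frac{\theta}{2\alpha}\sum_{s<t}\|v_s\|^2-\frac3{8\alpha}\|v_t\|^2 .$$

*Proof.* Let $w_s=v_s+v_{s-1}$, so that (11) reads
$$\alpha g_s=-(v_s-v_{s-1})-\theta w_s.\tag{12}$$
Define $E_s=f(x_s)+\frac12g_s^Tv_s+\frac1{2\alpha}\|v_s\|^2$, with $x_{-1}=x_0$ and $E_{-1}=f(x_0)$. The trapezoid rule gives
$$f(x_s)-f(x_{s-1})\le\tfrac12(g_{s-1}+g_s)^Tv_{s-1}+\tfrac{L_2}{12}\|v_{s-1}\|^3.$$
Combining this with the inner product of (12) and $w_s$ yields
$$E_s-E_{s-1}\le\frac{L_2}{12}\|v_{s-1}\|^3-\frac\theta{2\alpha}\|w_s\|^2.\tag{13}$$

Subtracting consecutive instances of (12) gives
$$4v_s=(1+\theta)w_{s+1}+(1-\theta)w_s+\alpha(g_{s+1}-g_s).$$
Since $\alpha L_1\le1$, the last term has norm at most $\|v_s\|$. By Cauchy–Schwarz,
$$9\|v_s\|^2\le2(1+\theta)\|w_{s+1}\|^2+2(1-\theta)\|w_s\|^2,$$
and hence $\sum_{s=0}^t\|w_s\|^2\ge\frac94\sum_{s=0}^{t-1}\|v_s\|^2$.

The condition $N^2\ge\sqrt{K/m}$ is equivalent to $L_2\sqrt{\alpha\Delta/m}\le\theta/\alpha$. The hypothesis therefore gives $\frac{L_2}{12}\|v_s\|\le\frac\theta{6\alpha}$ for $s<t$. Summing (13), and using $\frac98-\frac16\ge\frac12$, we obtain
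$$E_t\le f(x_0)-\frac\theta{2\alpha}\sum_{s<t}\|v_s\|^2.$$
Finally, smoothness and $\alpha L_1\le1$ give $f(x_t+v_t/2)\le E_t-\frac3{8\alpha}\|v_t\|^2$. ∎

**Lemma 5.** *A point output in Step 2 satisfies $\|\nabla f(\bar x)\|\le\epsilon$.*

*Proof.* The weights $\rho_t$ sum to one. By (12) and summation by parts,
$$\alpha\sum_t\rho_tg_t=\sum_s\big(\rho_{s+1}-\rho_s-\theta(\rho_s+\rho_{s+1})\big)v_s .$$
The coefficients vanish outside the window and are at most $3/N^2$ in absolute value. Thus $\|\sum_t\rho_tg_t\|\le3\gamma\ell$.

Every $x_t$ with $\rho_t>0$ lies within $\ell$ of $\bar x$. When we expand the gradient about $\bar x$ and average, the linear terms cancel, so $\|\nabla f(\bar x)-\sum_t\rho_tg_t\|\le L_2\ell^2/2$. With $\ell\le\epsilon/(4\gamma)$, the two bounds sum to at most $\frac34\epsilon+\frac1{32}\epsilon$. ∎

**Theorem 2.** *Let $p=2$, $\kappa\ge1$ and $1\le m\le K$. On every $f\in\mathcal F_2$, Algorithm 1 outputs an $\epsilon$-stationary point using at most $m$ plans and at most*
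$$262\,K\max\{\sqrt\kappa,(K/m)^{1/4}\}$$
*gradient queries.*

*Proof.* Consider a round that reaches Step 3. If the selected index has $\|v_t\|^2>4\alpha\Delta/m$, Lemma 4 gives a decrease of more than $\Delta/m$. Otherwise $t=2NR$, and each window satisfies
$$\sum_s\|v_s\|^2\ge\frac{\ell^2}{2N}>\frac{\epsilon^2}{32\gamma^2N}.$$
Lemma 4 then gives a decrease of more than $R\epsilon^2/(64\gamma)\ge\Delta/m$.

It is therefore impossible for $m$ rounds to reach Step 3, and Lemma 5 shows that the output is correct. The number of queries is at most $m(2NR+1)\le131KN$. ∎

For $p=2$, let $T^\star(m)$ be the least $T$ such that, in every dimension, some $(m,T)$-method succeeds on all of $\mathcal F_2$.

**Corollary 1.** *If $K$ and $\kappa$ exceed a numerical constant, then for every $m\ge1$,*
$$T^\star(m)=\Theta\Big(K\min\big\{\kappa,\ \sqrt\kappa+(K/m)^{1/4}\big\}\Big).$$

*Proof.* Gradient descent uses one plan and $O(K\kappa)$ queries. The other upper bound is Theorem 2, applied with $\min\{m,\lfloor K\rfloor\}$ plans.

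For the lower bound we combine Theorem 1 with the main theorem of Zhou [13]. For $p=2$, that theorem assumes
$$\epsilon\le c\min\big\{\sqrt{\Delta L_1},\ \Delta^{2/3}L_2^{1/3},\ L_1^2/L_2\big\},$$
which holds when $K$ and $\kappa$ are large. It states that every deterministic first-order method needs $\Omega(\Delta L_1^{1/2}L_2^{1/4}\epsilon^{-7/4})=\Omega(K\sqrt\kappa)$ queries on $\mathcal F_2$ in the worst case over dimensions. ∎

Two thresholds follow from the corollary.

1. The unrestricted optimum $K\sqrt\kappa$ is reached once $m\ge K/\kappa^2=\Delta L_2^{3/2}L_1^{-2}\epsilon^{-1/2}$. This is a factor $\kappa^2$ below the $O(K)$ bounds on the number of outer iterations in [2, 8].
2. If $m\le K/\kappa^4$, no method with $m$ plans improves on gradient descent by more than a constant factor.

## 5 Discussion

The lower bound uses determinism to place the staircases between the planned queries, and it uses (1) to keep the plan from returning to them. We do not know whether it holds for arbitrary signed weights. In particular, the proximal term in the inner loop of [2] makes weights decrease, so that loop does not count as a single plan.

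For $p=3$ the trade-off remains open. We have shown that, up to logarithms, at least order $\epsilon^{-1/3}$ plans are needed for the rate $\epsilon^{-5/3}$. We have no method that attains this number.

# Supplementary material

## A Proofs from Section 2

### A.1 Proof of Lemma 1(c)

We first show that every coordinate with $Q_t\ge4$ satisfies
$$0\le V_\infty-V(z_t)\le C\big(\log(Q_t/2)\big)^{-1-1/q}.\tag{14}$$
This is trivial if $z_t\ge2$, so assume $z_t<2$. Let $t_0$ be the first time with $Q_{t_0}>1$. Then $1<Q_{t_0}=z_{t_0}<2$.

Let $t_0\le u<t$ and $s\le u$. By (7), the monotonicity of $z$ and $\chi$, and the bound $Q_u\ge\max\{1,Q_s\}$,
$$\phi(z_s)+\lambda e_s\ge\chi(z_t)\min\{Q_s,1\}+\lambda e_s\ge\chi(z_t)\,\frac{Q_s+\lambda e_s}{Q_u}.$$
Multiply by $h_{u+1,s}-h_{u,s}\ge0$ and sum over $s\le u$. Using (4) and (6), we get
$$z_{u+1}-z_u\ge\chi(z_t)\,\frac{Q_{u+1}-Q_u}{Q_u}\ge\chi(z_t)\log\frac{Q_{u+1}}{Q_u}.$$
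Summing over $u$ gives $1\ge\chi(z_t)\log(Q_t/2)$. Since
$$V_\infty-V(z_t)\le2(2-z_t)\chi(z_t)\le C\chi(z_t)^{1+1/q},$$
this proves (14).

Now fix $t$. Call a level $k$ *pending* if $2^{-k}P_t\le\frac12$ and *finished* if $2^{-k}P_t\ge4$. Each level carries one narrow coordinate and at most one wide coordinate, so its squared widths sum to at most $1+B$. We sort the groups into three kinds.

- *All levels pending.* The staircases are zero and $z_t=Q_t$. These groups contribute at most $(1+B)\sum_{j\ge1}4^{-j}$ to $|F(y_t)|$.
- *All levels finished.* Each staircase contributes its full height $3BV_\infty$, so each group contributes $\sum_ia_i^2(V_\infty-V(z_t^i))$, summed over its coordinates. The values of $2^{-k}P_t$ at the finished levels are, in increasing order, at least $4,8,16,\ldots$ By (14), these groups contribute at most $C(1+B)\sum_{j\ge1}j^{-1-1/q}$.
- *The remaining groups.* There are at most two. If there were three, the middle one would consist of $2B$ levels with $\frac12<2^{-k}P_t<4$, and at most three integers have this property. Each such group contributes at most $3BV_\infty$ in absolute value.

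The extra coordinate contributes at most $V_\infty$. The total is at most $C_0B$. ∎

### A.2 Proof of Lemma 2

Let $\mu=n/\sqrt B$, which is at most $1$ by (3). Each narrow partial derivative of $F$ is at most $C$ in absolute value, and by (5) each wide one is at most $C\sqrt B$. Hence
$$[F]_1\le C\sqrt{nB}=CB\mu/\sqrt n.$$
For $2\le j\le p+1$, (2) and (5) give
$$[F]_j\le C\big(1+B^{1-j/2}n^{j-1}\big)=C(1+B\mu^j/n).$$
In particular, $[F]_j\le C(1+B\mu^j/\sqrt n)\le CB$ for all $1\le j\le p+1$.

Let $2\le j\le p+1$. By the chain rule, $[G]_j$ is at most $C[F]_j$ plus a bounded number of terms of the form
$$CB^{1-l}\prod_{i=1}^l[F]_{j_i},\qquad l\ge2,\quad j_1+\cdots+j_l=j.$$
Bound each factor by $C(1+B\mu^{j_i}/\sqrt n)$ and expand. Every resulting term that uses the summand $1$ at least once is at most $C$. The remaining term is at most $CB\mu^jn^{-l/2}\le CB\mu^j/n$. Therefore
$$[G]_j\le C(1+B\mu^j/n).$$
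For $j=2$ this is at most $Cn$. For $j=p+1$ it is $C(1+n^pB^{(1-p)/2})$, which is at most $C$ by (3).

The bounds $[F/A]_j\le C$ and the chain rule give $[\omega_b]_j\le C$. For $\omega_a$, we have $\|\nabla W\|\le C\sqrt W$, and (2) gives $[W]_j\le C$ for $2\le j\le p+1$. The derivatives of $\chi(16W)$ vanish unless $W\le\frac18$, so they are bounded by $C$. The same holds for $\chi(2\|y\|^2)$, whose derivatives vanish unless $\|y\|\le1$. The product rule completes the proof. ∎
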